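# Tight Bounds for Robust One-round Segmented Frequency Estimation in the Multi-message Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In segmented private aggregation, each user picks one of $K$ privacy levels, and a server estimates item frequencies from shuffled messages. The protocol of Wang et al. spends a first round learning how many users picked each level. We determine how much accuracy that round is worth, in the worst case over menus of levels in $(0,1]$ with an opt-out. We consider one-round protocols that are robust, meaning that they remain private when the input-dependent messages of a small fraction of users are removed. Under concentrated privacy with Rényi orders up to $\omega$, the optimal loss factor in mean squared error tends to exactly $\Gamma_K^2$ as $\omega\to\infty$. Here $\Gamma_K$ is the norm of triangular truncation on $K\times K$ matrices, so the factor is $4/3$ for two levels and is asymptotic to $(\ln K/\pi)^2$. Under $(\epsilon,\delta)$-privacy with $n$ users, $0<\delta\le 1/n$ and sets of bounded size, the factor is $\Theta(\log^2K)$, although private prefix sums cost $\Theta(\log^3K)$. This last upper bound uses a noise distribution built from chip firing. One user draws that noise, and the protocol is not communication-efficient.

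## 1 Introduction

The shuffle model of differential privacy (DP) places an anonymizing channel between the users and an untrusted server. When everybody has the same budget, one round of messages suffices to count with nearly the accuracy of a trusted curator [2].

Wang et al. [1] extended the multi-message shuffle model to users who choose among several privacy levels. Their framework has two rounds. The server first collects the histogram of the levels and computes sampling rates and a blanket size from it. Only then do the users send their data. One would prefer each user to report once, knowing only their own level.

The difficulty is that the best estimator gives user $i$ a weight proportional to $\min(\epsilon_i,\tau)$, and the threshold $\tau$ depends on everybody's choices. A single transcript must therefore serve all thresholds. Private prefix sums over the levels would do so, but two obstacles separate this observation from a tight answer.

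- *A protocol need not compute prefix sums.* All users sample from one distribution, and the server wants only its mean. Messages and analyzers are arbitrary, so lower bounds for prefix sums do not apply.
- *Prefix sums can be too expensive.* For constant $\epsilon$ and $\delta\le1/K$, answering $K$ prefix sums has mean squared error $\Omega(\log^3K)$ [16]. We show that our problem is strictly easier.

We measure error against an explicit benchmark $\mathrm{Opt}$. Levels are at most $1$, users may opt out, and each user holds $s$ of $d$ items. Our contributions are the following.

- **The benchmark.** Two rounds attain $(1+\eta)\mathrm{Opt}$ under concentrated privacy with finite $\omega$, and $O(s)\,\mathrm{Opt}$ under $(\epsilon,\delta)$-privacy. Even a trusted curator cannot beat $(1-\eta)\mathrm{Opt}$ when the levels and $\mathrm{Opt}$ are small, and $\omega$ is large or $\delta$ is small.
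- **A lower bound for one round.** On a suitable menu, every robust one-round protocol has error at least $(1-\eta)\Gamma_K^2\,\mathrm{Opt}$ for some choice of levels. This holds for large $n$, with large $\omega$ or with $\delta\le1/n$, and already for a single bit per user.
- **A protocol with the same constant.** Under concentrated privacy with any finite $\omega$, Poisson sampling and a uniform blanket attain $(1+\eta)\Gamma_K^2\,\mathrm{Opt}$ in one round. The expected number of messages per user is bounded independently of $n$, $d$ and the menu.
- **A protocol that avoids prefix sums.** Under $(\epsilon,\delta)$-privacy with any $\delta>0$, one round attains $O(s\log^2(2K))\,\mathrm{Opt}$, with the blanket drawn by one user.

Section 2 reviews earlier work and Section 3 gives preliminaries. Section 4 defines the model and states the main theorem. Section 5 contains the protocols, Section 6 the lower bounds, and Section 7 concludes.

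## 2 Related Works

### 2.1 Shuffle Model of Differential Privacy

We use the non-interactive model of Cheu et al. [3]. Poisson blankets appear in Ghazi et al. [2]. Balcer et al. [4] introduced robust shuffle privacy. They, and Cheu and Ullman [5], proved lower bounds by completing a partial transcript with further users' messages, an idea we also use. Their gaps grow with the domain or the dimension, whereas ours appears on a domain of size two.

Bitansky et al. [6] showed that, without robustness, one shuffle round can emulate any central mechanism up to a small statistical error. So our $(\epsilon,\delta)$ lower bound needs some hypothesis of this kind.

### 2.2 Segmented Privacy Preservation

In the central model, clipped weights and their optimality up to constants for scalar means were studied by Fallah et al. [7] and Chaudhuri et al. [8]. Dong and Ge [9] treat Gaussian data, and Cyffers and Ziani [10] compare clipped weights with a single common budget. These central estimators calibrate their noise after seeing all budgets. Liu et al. [11] study personalized budgets with one shuffled message.

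The closest work is [1]. Its lower bound concerns the privacy analysis of its own protocol. We know of no published lower bound on the error caused by not knowing the level histogram.

### 2.3 Prefix Sums and Other Tools

Dyadic trees [12, 13] and matrix factorizations [14, 15] are the standard tools for private prefix sums. Harrison and Leeman [16] proved tight lower bounds for that problem. The Lagrangian computation in our Lemma 2 is standard; compare [14].

Our lower bounds use the integration by parts behind the van Trees inequality [17] and the score attack [18]. The noise in Lemma 3 has a convex homogeneous potential, like the mechanism of Hardt and Talwar [19]. It is built from the chip-firing game of Anderson et al. [20].

## 3 Preliminaries

### 3.1 Segmented Differential Privacy

**Definition 1 (Closeness).** Two distributions are *$\epsilon$-close*

- in the *approximate* sense, if they are $(\epsilon,\delta)$-indistinguishable;
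- in the *concentrated* sense [21], if both Rényi divergences of order $\alpha$ between them are at most $\alpha\epsilon^2/2$ for all $\alpha\in(1,\omega]$.

Both relations are preserved by post-processing and by mixing with common weights.

A *menu* is a list $0<E_1<\dots<E_K\le1$. User $i\in[n]$ chooses $k_i\in\{0,\dots,K\}$ and has budget $\epsilon_i=E_{k_i}$. The level $E_0=0$ is an opt-out: the data of such a user is never read. We write $L=(k_1,\dots,k_n)$ and assume that someone participates. If $n_k$ users choose level $k$, we put
$$A_j=\sum_{k\le j}n_kE_k,\qquad N_j=\sum_{k>j}n_k .$$

**Definition 2 (Segmented privacy, after [1]).** An output is *private* for $L$ if, for every $i$, its distributions on any two datasets that differ only at user $i$ are $\epsilon_i$-close.

### 3.2 Set-valued Data and the Benchmark

Let $\mathbb X\subset\{0,1\}^d$ consist of the $s$-subsets of $[d]$. Throughout, $1\le s\le d/2$ and $n\ge4d$. As in [1], the data $x_i\in\mathbb X$ are i.i.d. with unknown mean $W$. We write $\mathrm{MSE}(L)$ for the supremum of $\mathbb E\|\hat W-W\|_2^2$ over data distributions.

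Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\bar x=\Pi x$. Put
$$\sigma^2=\|\bar x\|^2=s(1-s/d),\qquad \Lambda=2s(d-1),\qquad D=\Lambda/\sigma^2\in[2d,4d].$$
The benchmark is
$$\mathrm{Opt}(L)=\min\Big\{\sigma^2\sum_iw_i^2+\Lambda t^2:\ \sum_iw_i=1,\ |w_i|\le t\epsilon_i\Big\}.$$
The form of the minimizer is known [7, 8]. We include the short proof.

**Lemma 1.** Let $\tau$ solve $\sum_i\epsilon_i(\tau-\epsilon_i)_+=D$. Put $v_i=\min(\epsilon_i,\tau)$ and $V=\sum_iv_i$. Then $\tau\ge\sqrt{D/n}$ and
$$\mathrm{Opt}=\frac{\sigma^2\|v\|^2+\Lambda}{V^2}=\frac{\sigma^2\tau}{V}.\tag{1}$$
Moreover, for every $j\in\{0,\dots,K\}$,
$$1/\mathrm{Opt}\le A_j^2/\Lambda+N_j/\sigma^2.\tag{2}$$

*Proof.* The equation for $\tau$ says $\sum_iv_i(\tau-v_i)=D$. Hence $D\le n\tau^2$ and $\|v\|^2+D=\tau V$. The pair $(v/V,1/V)$ is feasible and has the value (1). For any feasible $(w,t)$,
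$$\tau=\langle w,v\rangle+\sum_iw_i(\tau-v_i)\le\langle w,v\rangle+tD\le\sqrt{\|w\|^2+Dt^2}\,\sqrt{\tau V},$$
which proves optimality. For (2), apply Cauchy–Schwarz to $1\le tA_j+\sqrt{N_j}\|w\|$. ∎

### 3.3 The Triangular Truncation Constant

Let $T$ be the $K\times K$ lower-triangular matrix of ones. For probability vectors $p,q$, put $Q=D_p^{1/2}TD_q^{1/2}$, where $D_p=\mathrm{diag}(p)$. With $\|\cdot\|_*$ the trace norm, define
$$\Gamma_K=\max_{p,q}\|Q\|_*\in[1,\sqrt K].$$
This is the factorization norm of $T$, or equivalently the norm of triangular truncation [22]. It satisfies $\Gamma_2^2=4/3$, $\Gamma_3^2\approx1.57$ and $\Gamma_K\sim\ln K/\pi$ [23].

We need the certificates for $\Gamma_K$ to be nonnegative, since their entries will become numbers of users and sampling rates.

**Lemma 2.**

(a) Let $p,q>0$, and let $Q=US$ with $S=(Q^\top Q)^{1/2}$ and $U$ orthogonal. Then $U_{jk}>0$ whenever $k\le j$.

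(b) For every $\eta>0$ there are lower-triangular $B,C$ with $T=BC$ and $C\ge0$ entrywise, such that the columns of $C$ have norm at most $1$ and the rows of $B$ have norm at most $(1+\eta)\Gamma_K$.

*Proof.* (a) The matrix $Q^{-1}$ is bidiagonal, with positive diagonal and negative subdiagonal. So for large $c$ we have $(Q^\top Q)^{-1}=c(I-P)$, where $P$ is entrywise nonnegative and irreducible, with spectrum in $(0,1)$. The binomial series for $(I-P)^{\mp1/2}$ show that $S$ has positive entries and that $S^{-1}$ has nonpositive off-diagonal entries. Since $U=QS^{-1}$, for $k\le j$ we get
$$\frac{U_{jk}}{\sqrt{p_j}}=\sum_{l\le j}\sqrt{q_l}\,(S^{-1})_{lk}\ge\sum_{l\le K}\sqrt{q_l}\,(S^{-1})_{lk}=\frac{U_{Kk}}{\sqrt{p_K}}.$$
The last row of $Q^\top U=S$ gives $Q_{KK}U_{Kk}=S_{Kk}>0$.

(b) For $\zeta>0$, maximize $\|Q\|_*+\zeta\sum_k\ln(p_kq_k)$. The maximizer has $p,q>0$, and the gradient of the trace norm at $Q$ is $U$. With $\beta=\|Q\|_*+2K\zeta$, the Lagrange conditions are
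$$S_{kk}+2\zeta=\beta q_k,\qquad (UQ^\top)_{jj}+2\zeta=\beta p_j.$$
Let $ZZ^\top$ be the Cholesky factorization of $D_q^{1/2}S^{-1}D_q^{1/2}$. That matrix has nonpositive off-diagonal entries. By induction in the Cholesky recursion, so does $Z$. Forward substitution then gives $Z^{-1}\ge0$.

Take $C=Z^{-1}/\sqrt\beta$ and $B=\sqrt\beta\,TZ$. Then
$$C^\top C=\beta^{-1}D_q^{-1/2}SD_q^{-1/2},\qquad BB^\top=\beta D_p^{-1/2}UQ^\top D_p^{-1/2}.$$
The diagonals are at most $1$ and $\beta^2$ respectively. Choose $\zeta$ small. ∎

## 4 A One-round Multi-message Shuffle DP Framework

### 4.1 Trust Model

In a *one-round protocol*, user $i$ sends input-dependent messages $\mathcal R_{i,k_i}(x_i)$ and blanket messages $\mathcal B_i$. The blanket depends on neither $k_i$ nor $x_i$. All these algorithms may depend on $n,d,s$, the menu and public coins, and otherwise use independent randomness. None may depend on the other users' levels.

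The server sees the public coins and the shuffled messages. In our lower bound it is also told $L$. Our protocols need only the histogram of $L$, so each user adds one message containing $k_i$ to the same shuffle. Level choices are thus anonymized, as in the experiments of [1].

**Definition 3 (Robustness).** A one-round protocol is *$\kappa$-robust* if, for every $L$, the server's view remains private when the input-dependent messages of any set of at most $\kappa n$ users are deleted.

This covers two familiar classes. The framework of [1] proves privacy from the blanket alone [1, Lemma 2], so its protocols, with parameters fixed in advance, are $1$-robust. A protocol that tolerates $\kappa n$ drop-outs in the sense of [4] is $\kappa$-robust with empty $\mathcal B_i$.

### 4.2 Design Goal

We want one protocol that is accurate for every $L$. For fixed $d$, $s$ and $\kappa\in(0,1]$, define
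$$\rho_K=\sup_{\text{menus},\ n}\ \ \inf_{\kappa\text{-robust one-round protocols}}\ \ \max_L\ \frac{\mathrm{MSE}(L)}{\mathrm{Opt}(L)}.$$

**Theorem 1 (Main theorem).** Let $K\ge1$ and $\eta>0$.

(a) Under concentrated privacy with finite $\omega$, two rounds attain $(1+\eta)\mathrm{Opt}$, and $\rho_K\le\Gamma_K^2$. If $\omega\ge\omega_0(\eta,d,s)$, then $\rho_K\ge(1-\eta)\Gamma_K^2$.

(b) Under approximate privacy with any $\delta=\delta(n)\in(0,1/n]$, two rounds attain $O(s)\,\mathrm{Opt}$, and
$$\Gamma_K^2\le\rho_K\le O(s\log^2(2K)).$$
The implied constants are absolute.

The theorem follows from Theorems 2, 3 and 5 below.

## 5 Protocols for Set-valued Data Analyses

### 5.1 Concentrated Privacy

Fix $\eta\in(0,1]$ and take $B,C$ from Lemma 2(b). For $t\in[K]$ put
$$M=\frac{2(K+\omega)}{\eta},\qquad \bar E_t=\max\big(E_t,\sqrt{D/n}\big)\le 1,\qquad M_t=\frac{M}{\bar E_t},\qquad b_t=2s(1+\eta)M_t^2.$$
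A message is a pair $(t,a)$ of a tag and an item.

**Step 1: Input-dependent messages.** For every tag $t$ and every item $a$ in their set, a user at level $k\ge1$ sends $\mathrm{Poisson}(M_tE_kC_{tk})$ copies of $(t,a)$.

**Step 2: Blanket messages.** For every $t$, every user draws $\mathrm{Poisson}(db_t/n)$ uniform items and sends them with tag $t$.

**Step 3: Estimation.** Let $Y_t\in\mathbb N^d$ count the messages with tag $t$. The server computes $\tau$ and $V$ from the histogram. It sets $r_k=\min(1,\tau/E_k)$, $r_{K+1}=0$ and $h=\sum_j(r_j-r_{j+1})B_j$, where $B_j$ is row $j$ of $B$. It outputs
$$\hat W=\frac sd\mathbf 1+\frac1V\sum_t\frac{h_t}{M_t}\,\Pi Y_t.$$

**Theorem 2.** For finite $\omega$, this protocol is $1$-robust under concentrated privacy, and $\mathrm{MSE}(L)\le(1+\eta)^4\Gamma_K^2\,\mathrm{Opt}(L)$ for all $L$. Each user sends $O(sKM^2)$ messages in expectation. A two-round variant attains $(1+2\eta)\mathrm{Opt}(L)$.

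*Proof.* **Privacy.** Given the data, the counts with tag $t$ are independent Poisson variables with rates at least $b_t$. This remains true after any input-dependent messages are deleted. Changing the set of a level-$k$ user changes at most $2s$ of these rates, each by $M_tE_kC_{tk}\le b_t/M$. For two such rates $\mu,\mu'$, Taylor's theorem bounds the Rényi divergence of order $\alpha\le\omega$ by
$$\frac{\mu^\alpha\mu'^{\,1-\alpha}-\alpha\mu+(\alpha-1)\mu'}{\alpha-1}\le\frac\alpha2\Big(1+\frac1M\Big)^{\alpha-1}\frac{(\mu-\mu')^2}{b_t}.$$
The sum over all tags and items is at most $\frac\alpha2E_k^2\,e^{\omega/M}/(1+\eta)\le\frac\alpha2E_k^2$.

**Utility.** Let $\beta=(1+\eta)\Gamma_K$. The $r_k$ are nonincreasing and $B$ is lower-triangular, so
$$hC=r,\qquad\|h\|\le\beta,\qquad|h_t|\le\beta r_t.$$
Given the data, $\hat W$ therefore has mean $\sum_iv_ix_i/V$. This average is unbiased, with total variance at most $\sigma^2\|v\|^2/V^2$. The total conditional variance of $\hat W$ is at most
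$$\frac1{V^2}\sum_t\frac{h_t^2}{M_t^2}\big((d-1)b_t+sM_tA_t\big)\le\frac{(1+\eta)\beta^2\Lambda}{V^2}+\frac{s\beta^2}{MV^2}\sum_t(r_t\bar E_t)(r_tA_t).$$
We have $r_t\bar E_t\le\tau$ by Lemma 1, and $r_tA_t\le V$ because $r_t\le r_k$ for $k\le t$. By (1) and $s\le2\sigma^2$, the last term is at most $2K\beta^2\mathrm{Opt}/M$. Altogether $\mathrm{MSE}\le(1+2\eta)\beta^2\,\mathrm{Opt}$.

**Communication.** In expectation, Step 1 sends at most $sKM$ messages, and Step 2 sends $\sum_tdb_t/n\le2sKM^2$.

**Two rounds.** Once $\tau$ is known, use one tag with $M_1=M/\min(\tau,1)$, and let user $i$ send each of their items at rate $M_1v_i$. The same calculations apply with $h=\beta=1$. ∎

Multiplying each $b_t$ by $1/(1-\kappa)$, for $\kappa<1$, lets the protocol tolerate $\kappa n$ complete drop-outs. The error bound grows by the same factor.

### 5.2 Approximate Privacy

The server knows how the signal is spread over the levels: the expected contribution of level $k$ to item $a$ is proportional to $n_kE_kW_a$. Only the multiplier $W_a$ is unknown. We exploit this in two ways.

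First, one well-chosen dyadic interval can stand in for a whole prefix. Second, a tree with $h$ layers can reveal such a multiplier at any node with error $O(h^{2/3})$, where independent Laplace noise at every node has error of order $h$. The second gain makes the budgets needed for the first summable.

#### 5.2.1 Noise from Chip Firing

**Lemma 3.** Consider a forest with its roots in layer $1$ and all its leaves in layer $h$. There is a random vector $Z$, indexed by the nodes and with a Lipschitz log-density, that has the following properties. Here $\Delta$ is any vector supported on the leaves.

(i) The densities of $Z$ and $Z+\Delta$ differ by a factor of at most $e^{\|\Delta\|_1}$.

(ii) The leaf coordinates of $Z$ are independent and centered, with variance $O(h^{4/3})$.

(iii) Let $\varphi$ be a probability vector on the leaves below a node $I$. There is an estimator $\hat\theta$, reading only the subtree of $I$, such that for all $\theta\in\mathbb R$ and all $\Delta$,
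$$\mathbb E\big(\hat\theta(Z+\theta\varphi+\Delta)-\theta\big)^2=O\big(h^{4/3}(1+\|\Delta\|_1^2)\big).$$

*Proof.* **Chips.** Let $r=\lceil3h^{1/3}\rceil$ and $\chi^0=0\in\mathbb Z^r$. For $t=1,\dots,h$, choose indices $e_t\ne f_t$ at which $\chi^{t-1}$ has equal entries. Raise entry $e_t$ by one and lower entry $f_t$ by one to obtain $\chi^t$. Such indices exist, because $\|\chi^{t-1}\|^2=2(t-1)$, whereas $r$ distinct integers have sum of squares at least $r(r^2-1)/12\ge2h$.

The entries always sum to zero. By induction, consecutive occupied values differ by at most $2$. Hence $\|\chi^t\|_\infty\le r-1$. Note that averaging entries $e_t$ and $f_t$ of $\chi^t$ gives back $\chi^{t-1}$.

**The density.** Given a vector $z$ indexed by the nodes, work upward from the leaves. For a node $J$ in layer $t$, define
$$X_J=\frac{z_J}{r}\chi^t+\sum_{J'\text{ child of }J}X_{J'}^+\in\mathbb R^r,\qquad\xi_J=X_J(e_t)-X_J(f_t).$$
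Here $X_J^+$ is obtained from $X_J$ by replacing both entries $e_t,f_t$ with their maximum. This replacement adds $|\xi_J|$ to the sum of the entries. So the average entry of $X_I^+$ is
$$\Psi_I(z)=\frac1r\sum_{J\text{ in the subtree of }I}|\xi_J|.$$
Let $Z$ have density proportional to $\exp(-\sum_{I\text{ root}}\Psi_I)$.

Each $\xi_J$ equals $2z_J/r$ plus a function of the coordinates strictly below $J$. So $z\mapsto\xi$ is a triangular bijection with constant Jacobian, and the $\xi_J$ are i.i.d. Laplace variables of scale $r$. This proves (ii). It also shows that the coordinates in the subtree of $I$ have density $p\propto e^{-\Psi_I}$.

Changing one leaf coordinate by $y$ changes every entry of each $X_J^+$ on its path by at most $|y|$. This proves (i), both for $Z$ and for $p$. Finally, $\Psi_I$ is convex, since it is built from linear functions by sums and maxima.

**The signal reaches $I$.** Let $I$ lie in layer $t$. Almost surely no $\xi_J$ vanishes, and then all the maps above are locally linear. For a leaf $k$ below $I$,
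$$\partial X_I/\partial z_k=\mathsf J_{t+1}\cdots\mathsf J_h\,\chi^h/r,$$
where $\mathsf J_l$ is the Jacobian of $X\mapsto X^+$ at the layer-$l$ node on the path to $k$.

The matrix $\mathsf J_l$ depends only on the sign of $\xi$ at that node, and its expectation averages entries $e_l$ and $f_l$. By independence, the product has expectation $\chi^t/r$. Therefore $\mathbb E\,\partial_\varphi\xi_I=2/r$.

Now $r\,\partial_\varphi\Psi_I=\sum_J\mathrm{sign}(\xi_J)\,\partial_\varphi\xi_J$. The sign of $\xi_I$ is symmetric, and it is independent of all other signs and of every $\partial_\varphi\xi_J$ in this sum. Hence
$$\mathbb E|\partial_\varphi\Psi_I|\ge\mathbb E\big[\mathrm{sign}(\xi_I)\,\partial_\varphi\Psi_I\big]=2/r^2.\tag{3}$$

**Estimation.** Put
$$\Omega(y)=\int\min\{p(z),p(z-y\varphi)\}\,dz=1-\tfrac12\|p-p(\cdot-y\varphi)\|_1.$$
Marginals of log-concave functions are log-concave [24], so $\Omega$ is log-concave. It is even, and $\Omega(0)=1$. By (3) and Fatou's lemma, its right derivative at $0$ is at most $-1/r^2$. Thus $\Omega(y)\le e^{-|y|/r^2}$.

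Let $\hat\theta(Y)$ be the least minimizer of the coercive convex function $y\mapsto\Psi_I(Y-y\varphi)$. Suppose first that $\Delta=0$. If $\hat\theta-\theta\ge y>0$, convexity gives $p(Z-y\varphi)\ge p(Z)$, and this event has probability at most $\Omega(y)$. The other tail is bounded in the same way. For general $\Delta$, property (i) for $p$ now gives
$$\Pr(|\hat\theta-\theta|\ge y)\le2\exp(\|\Delta\|_1-y/r^2).$$
Integrating the minimum of this bound and $1$ proves (iii), since $r^4=O(h^{4/3})$. ∎

#### 5.2.2 The Protocol

Round each level down to a power of two and merge equal levels. This multiplies $\mathrm{Opt}$ by at most $4$, so we may assume $E_{k+1}\ge2E_k$.

Let $H=\lceil\log_2K\rceil+1$ and pad $[K]$ with empty levels to length $2^{H-1}$. *Scale* $l\in[H]$ consists of the dyadic intervals of length $2^{l-1}$. Let $S_{ka}$ be the number of level-$k$ users who hold item $a$.

**Step 1: Random classes.** Public coins assign the ranks $1,\dots,H$ to the scales by a uniform permutation. For $0\le c\le\log_2H$, class $c$ contains the scales with rank in $[2^c,2^{c+1})$. Its forest has these scales as layers, from coarse to fine, followed by one more layer of singletons. It has at most $2^{c+1}$ layers. Put
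$$\beta_c=2^{-\lceil c/3\rceil}/(8s),\qquad\text{so that}\quad\sum_c\beta_c\le1/(2s).$$

**Step 2: The ideal view.** For each class $c$ and item $a$, let $Z^{c,a}$ be an independent draw from Lemma 3. Obtain $Y^{c,a}$ by adding $\beta_cE_kS_{ka}$ to its coordinate at leaf $k$, for every $k$.

**Step 3: Messages.** Take large integers $M,M'$ such that every $M\beta_cE_k$ is an integer. A level-$k$ user sends $M\beta_cE_k$ copies of $(c,\text{leaf }k,a)$ for each class $c$ and each item $a$ in their set. As its blanket, user $1$ draws all the $Z^{c,a}$ and sends $(\lfloor MZ_I^{c,a}\rfloor+M')_+$ copies of each $(c,I,a)$.

**Theorem 3.** For every $\delta>0$ and suitable $M,M'$, this protocol is $1$-robust under approximate privacy, and it has an analyzer with $\mathrm{MSE}(L)=O(s\log^2(2K))\,\mathrm{Opt}(L)$ for all $L$. A two-round protocol attains $O(s)\,\mathrm{Opt}(L)$.

*Proof.* **Reduction to the ideal view.** Except on an event of probability $\delta'$, the message counts are $\lfloor MY\rfloor+M'$. This event does not depend on the data, and $\delta'\to0$ as $M'\to\infty$.

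Changing the set of a level-$k$ user changes at most $2s$ of the $S_{ka}$, each by one. By Lemma 3(i), the density of $Y$ changes by a factor of at most $e^{E_k}$, whichever other input-dependent messages are present. So the protocol is $1$-robust once $4\delta'\le\delta$.

The server subtracts $M'$ from each count, adds an independent uniform variable on $[0,1)$, and divides by $M$. Applied to $\lfloor MY\rfloor+M'$, this yields the density of $Y$ averaged over cells of side $1/M$. For large $M$, that is at most twice the density of $Y$. After clipping the estimates to $[0,1]$, the error is at most twice the ideal error plus $d\delta'$. Take $\delta'\le\min_L\mathrm{Opt}(L)/d$. It remains to estimate $W$ from $Y$.

Let $j\ge0$ be the largest index with $E_jA_j\le D$.

**Case 1: $A_j^2<DN_j$.** Then $j<K$, and (2) gives $\sigma^2/N_j\le2\,\mathrm{Opt}$. By the maximality of $j$,
$$D<E_{j+1}A_{j+1}\le E_{j+1}\sqrt{DN_j}+E_{j+1}^2N_j,$$
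so $E_{j+1}^2N_j\ge D/3$. Use the leaves of class $0$, whose forest has two layers:
$$\hat W_a=\frac1{N_j}\sum_{j<k\le K}\frac{Y_k^{0,a}}{\beta_0E_k}.$$
By Lemma 3(ii) and the geometric growth of the levels, the error is at most
$$\frac{\sigma^2}{N_j}+O\Big(\frac{ds^2}{E_{j+1}^2N_j^2}\Big)=O(s)\,\mathrm{Opt}.$$

**Case 2: $A_j^2\ge DN_j$.** Then $A_j>0$, and (2) gives $\Lambda/A_j^2\le2\,\mathrm{Opt}$. Split $[j]$ into dyadic intervals $I_l$, at most one from each scale. Put $m_l=\sum_{k\in I_l}n_kE_k/A_j$, with $m_l=0$ for unused scales. Then $\sum_lm_l=1$.

Suppose $m_l>0$ and scale $l$ lies in class $c$. On the subtree of $I_l$ we have $Y^{c,a}=Z^{c,a}+\theta\varphi+\Delta^a$, where
$$\theta=\beta_cm_lA_jW_a,\qquad\varphi_k=\frac{n_kE_k}{m_lA_j},\qquad\Delta_k^a=\beta_cE_k(S_{ka}-n_kW_a).$$
The server knows $\varphi$, and $\Delta^a$ is independent of the noise. By the Minkowski and Cauchy–Schwarz inequalities,
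$$\sum_a\mathbb E\|\Delta^a\|_1^2\le\beta_c^2\sum_aW_a\Big(\sum_{k\le j}E_k\sqrt{n_k}\Big)^2\le2s\beta_c^2E_jA_j\le d.$$
So Lemma 3(iii) estimates $W$ with error
$$O\Big(\frac{2^{4c/3}\,d}{\beta_c^2m_l^2A_j^2}\Big)=O\Big(\frac{s^2d\,4^c}{m_l^2A_j^2}\Big)=O(s)\,\mathrm{Opt}\cdot\Big(\frac{\mathrm{rank}(l)}{m_l}\Big)^2.$$

The server uses the scale that attains $R=\min_l\mathrm{rank}(l)/m_l$. The event $R>y$ says that $\mathrm{rank}(l)>\lfloor ym_l\rfloor$ for every $l$. Reveal the ranks in order of decreasing $m_l$. If all earlier scales satisfy their conditions, none of them has a rank at most $\lfloor ym_l\rfloor$. So scale $l$ satisfies its condition with conditional probability at most $(1-\lfloor ym_l\rfloor/H)_+$. Since $\sum_l\lfloor ym_l\rfloor\ge y-H$, we get $\Pr(R>y)\le e^{1-y/H}$. Hence $\mathbb ER^2=O(H^2)$, as required.

**Two rounds.** Round each positive $v_i$ down to a power of two $v_i'$. Use the ideal view $\sum_iv_i'x_{ia}/(2s)+\mathrm{Laplace}(1)$ for each item $a$, implemented as in Step 3. The rescaled estimate has error $O\big((\sigma^2\|v\|^2+s^2d)/V^2\big)=O(s)\,\mathrm{Opt}$. ∎

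## 6 Lower Bounds

In this section $\eta\in(0,1/4)$, $\lambda=(1+\eta)/(1-\eta)$ and $m=d-1$. Estimates are clipped to $[0,1]^d$, which does not increase their error.

### 6.1 The Influence of One User

**Lemma 4.** There are $\omega_0$ and $c_0>0$, depending only on $\eta,d,s$, with the following property. Let $(p_x)_{x\in\mathbb X}$ be pairwise $\epsilon$-close densities with average $\bar p$. Assume $\epsilon\le c_0$, and assume $\omega\ge\omega_0$ in the concentrated case or $\delta\le c_0\epsilon^2$ in the approximate case. Then for all $x,x'$,
$$\int(p_x-p_{x'})^2/\bar p\le(1+\eta)\epsilon^2.$$

*Proof.* Let $\zeta=\eta/2$ and $G_x=\{p_x>(1+\zeta)\bar p\}$. Split the integral according to $G_x\cup G_{x'}$, and use $p_x,p_{x'}\le|\mathbb X|\,\bar p$ on that set. The integral is at most
$$(1+\zeta)\,\mathcal T+2|\mathbb X|\max_xp_x(G_x),\qquad\text{where}\quad\mathcal T=\int\frac{2(p_x-p_{x'})^2}{p_x+p_{x'}}.$$

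*Concentrated case.* The logarithmic mean is at most the arithmetic mean. So $\mathcal T$ is at most the sum of the two KL divergences, which is at most $\epsilon^2$.

Let $\alpha=\omega_0$, $\alpha\epsilon\le1$ and $y=p_x/\bar p$. By convexity,
$$\int\bar p\,\big(y^\alpha-1-\alpha(y-1)\big)\le e^{\alpha^2\epsilon^2/2}-1\le\alpha^2\epsilon^2.$$
The bracket is nonnegative, and on $G_x$ it is at least $y\big((1+\zeta)^{\alpha-1}-\alpha\big)$. So $p_x(G_x)/\epsilon^2$ is as small as we wish when $\omega_0$ is large.

*Approximate case.* Put $t=\tanh(\epsilon/2)$ and $z=|p_x-p_{x'}|/(p_x+p_{x'})$. Then $z^2\le t^2+(1+t)(z-t)_+$. Indistinguishability gives $\int(p_x+p_{x'})(z-t)_+\le2(1-t)\delta$. So $\mathcal T\le\epsilon^2+4\delta$.

Also $p_x(G_x)\le e^\epsilon p_x(G_x)/(1+\zeta)+\delta$. When $e^\epsilon\le1+\zeta/2$, this gives $p_x(G_x)\le4\delta/\zeta$. Take $c_0$ small. ∎

We now put a prior on the data distribution. Let $\mu$ be uniform on $\mathbb X$; its covariance is $(\sigma^2/m)\Pi$. Let $b=\eta/(2m)$, and draw $u\in[-b,b]^d$ with independent coordinates of density $b^{-1}\cos^2(\pi u_a/2b)$. Given $u$, the data are i.i.d. from
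$$P_u(x)=\mu(x)\Big(1+\frac m{\sigma^2}\langle u,\bar x\rangle\Big).$$
Since $\|\bar x\|_1=2\sigma^2$, we have $|P_u/\mu-1|\le\eta$. The mean of $P_u$ is $W=\frac sd\mathbf 1+\Pi u$.

Define the error, the *score* of user $i$, and the *influence* of user $i$ by
$$e=\hat W-W,\qquad\ell_i=\nabla_u\ln P_u(x_i),\qquad w_i=\mathbb E\langle e,\ell_i\rangle/m.$$
A user who opts out has influence $0$.

**Lemma 5.**

(a) $\sum_iw_i\ge1-2\pi\sqrt{d\cdot\mathrm{MSE}}/\eta$.

(b) The $\ell_i$ are orthogonal in $L^2$, with $\mathbb E\|\ell_i\|^2\le\lambda m^2/\sigma^2$. Hence $\sigma^2\sum_iw_i^2\le\lambda\,\mathrm{MSE}$.

(c) Let $Y$ be a random variable. Suppose that for every $u$, its laws given $u$ and $x_i=x$ satisfy the hypotheses of Lemma 4 with $\epsilon=\epsilon_i$. Then $g=\mathbb E[\ell_i\mid u,Y]$ satisfies $\mathbb E\|g\|^2\le\lambda m^2\epsilon_i^2/\Lambda$.

*Proof.* (a) Let $\ell_0$ be the gradient of the log prior, so that $\mathbb E\|\ell_0\|^2=d\pi^2/b^2$. The prior vanishes on the boundary. Integration by parts in $u$ therefore gives $\mathbb E\langle e,\ell_0+\sum_i\ell_i\rangle=\mathrm{tr}\,\Pi=m$. Apply Cauchy–Schwarz to the term with $\ell_0$.

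(b) Given $u$, the scores are independent and centered. Also $\sum_xP_u(x)\|\ell_i\|^2=(m^2/\sigma^2)\sum_x\mu(x)^2/P_u(x)$. The last claim is Bessel's inequality.

(c) Let $(x,x')$ be a uniform pair of disjoint sets. Direct calculation and symmetry give
$$\mathbb E[x-x'\mid x]=\frac s{\sigma^2}\bar x,\qquad\mathbb E(x-x')(x-x')^\top=\frac{2s}m\Pi.$$
Fix $u$. Let $p_x$ be the conditional densities of $Y$, and let $p=\sum_xP_u(x)p_x\ge(1-\eta)\bar p$. Bayes' rule and the first identity give
$$g=\frac m{\sigma^2p}\sum_x\mu(x)p_x\bar x=\frac m{2sp}\,\mathbb E_{x,x'}\big[(p_x-p_{x'})(x-x')\big].$$
Test this against a unit vector, and use Cauchy–Schwarz with the second identity. We get $\|g\|^2\le\frac m{2s}\,\mathbb E_{x,x'}(p_x-p_{x'})^2/p^2$. Integrate against $p$, apply Lemma 4, and note that $m/(2s)=m^2/\Lambda$. ∎

### 6.2 Optimality of the Benchmark

**Theorem 4.** There is $c=c(\eta,d,s)>0$ such that the following holds. Suppose $E_K\le c$ and $\mathrm{Opt}(L)\le c$, with $\omega\ge\omega_0$ in the concentrated case or $\delta\le cE_1^2$ in the approximate case. Then every private estimator, even in the central model, has $\mathrm{MSE}(L)\ge(1-5\eta)\mathrm{Opt}(L)$.

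*Proof.* We may assume $\mathrm{MSE}\le\mathrm{Opt}$. For small $c$, Lemma 5(a) then gives $\sum_iw_i\ge1-\eta$.

Let $i$ maximize $t=|w_i|/\epsilon_i$ among the participants. Apply Lemma 5(c) with $Y$ consisting of $\hat W$ and all the data except $x_i$. The resulting $g$ is orthogonal to every $\ell_{i'}$ with $i'\ne i$, and $\mathbb E\langle e,g\rangle=mw_i$. By Bessel's inequality,
$$\lambda\,\mathrm{MSE}\ge\sigma^2\sum_{i'\ne i}w_{i'}^2+\Lambda t^2\ge(1-E_K^2)\big(\sigma^2\|w\|^2+\Lambda t^2\big)\ge(1-E_K^2)(1-\eta)^2\,\mathrm{Opt}.$$
The second inequality uses $\sigma^2w_i^2\le E_K^2\Lambda t^2$. Take $c^2\le\eta$. ∎

### 6.3 The Cost of One Round

We construct $K$ populations that share a common core, consisting of the opted-out users and one user from each level. The core's transcript is private by robustness, and it cannot depend on which population completes it. In population $j$, accuracy forces the users at levels up to $j$ to have large influence on average, and the others to have little. This triangular pattern must be realized by inner products of short vectors, which costs $\Gamma_K$.

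**Theorem 5.** For every $K$ and $\kappa\in(0,1]$, there is a menu with $K$ levels such that the following holds for all $n\ge G^{4K+2}/\kappa$, where $G=C_0K^2$ and $C_0=C_0(\eta,d,s)$. Assume $\omega\ge\omega_0$ (possibly $\omega=\infty$) in the concentrated case, or $\delta\le1/n$ in the approximate case. Then every $\kappa$-robust one-round protocol has
$$\rho:=\max_L\frac{\mathrm{MSE}(L)}{\mathrm{Opt}(L)}\ge(1-7\eta)\,\Gamma_K^2.$$

*Proof.* Take $C_0$ to be a large integer. Constants in $O(\cdot)$ depend only on $\eta,d,s$. We may assume $\rho\le\Gamma_K^2\le K$.

**Step 1: The populations.** Choose $p,q>0$ with $\|Q\|_*\ge\Gamma_K-\eta$, and let $U$ be as in Lemma 2(a). Put
$$a_{jk}=\sqrt{p_jq_k}\,U_{jk},\qquad a_j=\sum_{k\le j}a_{jk}.$$
Then $a_{jk}>0$ for $k\le j$, $\sum_ja_j=\|Q\|_*$, and $\sum_{j,k}|a_{jk}|\le\sqrt K$. Since $U$ is orthogonal, any vectors in a Hilbert space satisfy
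$$\sum_{j,k}a_{jk}\langle f_j,g_k\rangle\le\max_j\|f_j\|\,\max_k\|g_k\|.\tag{4}$$

Let $E_k=G^{-2(K+1-k)}$ and $\bar A_j=1/(GE_j)\ge G$. The hypotheses of Lemma 4 on $\epsilon$ and $\delta$ hold at every level, because $E_K=G^{-2}$ and $1/n\le E_1^2/G^2$. Population $j$ has
$$n_{jk}=\Big\lceil\frac{\bar A_j\,a_{jk}}{a_jE_k}\Big\rceil\quad(k\le j),\qquad n_{jk}=\frac G{E_k^2}\quad(k>j)$$
users at level $k$, and everybody else opts out. Every level is occupied, and there are at most $G^{4K+2}\le\kappa n$ participants.

In population $j$ we have $\bar A_j\le A_j\le2\bar A_j$. The weights $\epsilon_i/A_j$ on the levels up to $j$ show that its benchmark satisfies
$$\mathrm{Opt}_j\le\frac\Lambda{A_j^2}\Big(1+\frac{A_jE_j}D\Big)\le\Big(1+\frac1G\Big)\frac\Lambda{\bar A_j^2}.\tag{5}$$

**Step 2: The common core.** Arrange $n$ seats as follows. In every population, seat $k\in[K]$ has level $k$. A *variable block* of $G^{4K+2}-K$ further seats holds the remaining participants, padded with opt-outs. All other seats opt out.

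Assign the users to the seats by a uniform permutation, and index data and influences by seats. In population $j$, the error $e_j$ then has mean square at most $\rho\,\mathrm{Opt}_j$. By symmetry, all seats at level $k$ have the same influence $w_{jk}$.

Let $Y$ consist of the permutation, the public coins, and the shuffle of all messages except the input-dependent messages of the variable block. The joint law of $(u,Y,x_1,\dots,x_K)$ does not depend on $j$. By robustness, Lemma 5(c) applies to $Y$ and each seat $k\in[K]$. Define
$$f_j=\frac{\bar A_j}{\sqrt\Lambda}\,\mathbb E[e_j\mid u,Y],\qquad g_k=\frac{\sqrt\Lambda}{mE_k}\,\mathbb E[\ell_k\mid u,Y].$$
These lie in one $L^2$ space. By (5), $\|f_j\|^2\le\rho(1+1/G)$, and by Lemma 5(c), $\|g_k\|^2\le\lambda$.

Given $(u,Y)$, the omitted messages are independent of $x_k$, and hence so is $e_j$. Therefore
$$y_{jk}:=\langle f_j,g_k\rangle=\bar A_jw_{jk}/E_k.$$
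Put $\nu=\sqrt{\lambda\rho(1+1/G)}=O(\sqrt K)$. Then $|y_{jk}|\le\nu$, and (4) gives
$$\sum_{j,k}a_{jk}y_{jk}\le\nu.\tag{6}$$

**Step 3: Levels above $j$ have little influence.** Lemma 5(b) and (5) give $\sum_kn_{jk}w_{jk}^2\le D\nu^2/\bar A_j^2$. For $k>j$ we have $n_{jk}E_k^2=G$, so
$$|y_{jk}|\le\nu\sqrt{D/G}.\tag{7}$$
For $j<K$, at most $2G/E_{j+1}^2$ users lie above level $j$. By Cauchy–Schwarz,
$$\sum_{k>j}n_{jk}|w_{jk}|\le\frac{\nu\sqrt{2GD}}{E_{j+1}\bar A_j}=\nu\sqrt{2D/G}.\tag{8}$$

**Step 4: The other levels carry the estimate.** Lemma 5(a) and (5) give $\sum_kn_{jk}w_{jk}\ge1-O(\nu/G)$. Subtract (8). Removing the ceilings from the $n_{jk}$ changes the remaining sum by at most $2\nu E_j/\bar A_j$. Thus
$$\sum_{k\le j}\frac{a_{jk}}{a_j}\,y_{jk}\ge1-O(\nu/\sqrt G).$$
Multiply by $a_j$ and sum over $j$. Bounding the terms with $k>j$ by (7), we obtain from (6)
$$\nu\ge\|Q\|_*-O(K/\sqrt G)\ge(1-2\eta)\Gamma_K$$
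for large $C_0$. With $1/G\le\eta$, the definition of $\nu$ gives the claim. ∎

### 6.4 Fully Personalized Privacy

**Corollary 1.** Fix $d,s,\kappa,\eta$, and let each user choose any $\epsilon_i\in[0,1]$. For large $n$, the best worst-case ratio $\mathrm{MSE}/\mathrm{Opt}$ of a $\kappa$-robust one-round protocol is

- within a factor $1\pm O(\eta)$ of $(\ln\ln n/\pi)^2$ under concentrated privacy with finite $\omega\ge\omega_0$;
- $\Theta((\log\log n)^2)$ under approximate privacy with $0<\delta\le1/n$.

*Proof.* For the lower bounds, apply Theorem 5 with $K=\lfloor\ln n/(9\ln\ln n)\rfloor$.

For the upper bounds, users with $\epsilon_i<\eta/n$ opt out, and the others round down to a power of $1+\eta$. This leaves $K=O_\eta(\log n)$ levels. Suppose $\mathrm{Opt}\le\sigma^2$. Then the optimal $t$ is at most $1$, so the discarded users have total weight at most $\eta$. The rounding therefore multiplies $\mathrm{Opt}$ by at most $\lambda^2$, and Theorems 2 and 3 apply.

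The constant estimate $\frac sd\mathbf 1$ has error at most $\sigma^2$, and the server uses it whenever this is the better guarantee. That handles $\mathrm{Opt}>\sigma^2$. For both choices of $K$ we have $\ln K\sim\ln\ln n$. ∎

## 7 Conclusion

For robust protocols, the first round of segmented frequency estimation can be removed at a worst-case cost of order $\log^2K$, and no less. Under concentrated privacy with large $\omega$, the constant is sharp for every $K$. Under $(\epsilon,\delta)$-privacy with $0<\delta\le1/n$, the order is sharp for bounded set size. We have not determined the dependence on $s$ in that case.

**Discussion on Practicality.** With three levels, the number used in the experiments of [1], Theorem 2 comes arbitrarily close to a loss factor of $\Gamma_3^2\approx1.57$ under concentrated privacy. The lower bound uses widely separated levels and many opted-out users, so a particular menu may cost less.

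The protocol of Theorem 3 sends many messages and entrusts its blanket to one user. This fits the honest, non-colluding parties assumed in [1], but the protocol does not survive that user's departure. We do not know whether $O(\log^2K)$ is attainable under $(\epsilon,\delta)$-privacy with few messages and a blanket shared among all users.
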